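# A LAW OF ROBUSTNESS FOR THE WEIGHT NORMS OF DEEP NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarially trained networks have much larger weight norms than standard trained ones. Xiao et al. observed this in experiments, used it to explain poor robust generalization, and asked why it happens. We prove that it is unavoidable whenever the per-coordinate attack budget exceeds the largest standard deviation of the data by a large factor $\Gamma$. For every dataset and every labeling, any robust ReLU network of fixed depth and arbitrary width can be converted into a standard classifier whose path norm is $\Gamma$ times smaller, up to logarithms. The conversion multiplies the depth by a constant and gives up a small fraction of the samples. On balanced sparse data in dimension $q$ we also prove the converse, so that robustness multiplies the norm by $\sqrt q$ whatever the task. For $m$ noisy labels on random sparse data, the smallest product of Frobenius norms is $\tilde\Theta(\sqrt m)$ without an adversary and $\tilde\Theta(\sqrt{mq})$ with one.

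## 1 INTRODUCTION

Adversarial training (Madry et al. (2018)) is the standard defense against small input perturbations. It can fit the training set robustly, but it leaves a much larger generalization gap than standard training. Norm-based learning theory is a natural place to look for the reason.

For depth-$d$ networks with $\|W_l\|_F\le M_l$ and $m$ inputs of norm at most $B$, the standard Rademacher complexity is $\mathcal O(B\sqrt d\prod_lM_l/\sqrt m)$ (Golowich et al. (2018)). Xiao et al. (2026) proved an adversarial bound containing the same product. They separated their bound into an algorithm-independent constant and the ratio $\prod_l\|W_l\|/\gamma$, where $\gamma$ is the margin. Calling this ratio $W_{std}$ after standard training and $W_{adv}$ after adversarial training, they measured $W_{adv}\gg W_{std}$. Appendix D of the early version of their paper asks for the cause. They suggest that fitting adversarial examples takes more capacity, and name the loss landscape and implicit bias as alternatives.

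It is easy to build one dataset with $W_{adv}\gg W_{std}$, by planting a predictive but fragile feature. An explanation should not depend on such a choice. The difficulty is that wide, deep networks have many ways to fit a dataset. Parameter counts give no constraint at unlimited width, and the usual Rademacher argument gives the same lower bound with or without an adversary.

In this paper we compare the two norms directly. Let $\lambda$ be the largest eigenvalue of the covariance of the data in $\mathbb R^q$, and consider $\ell_p$ attacks of intensity $\epsilon$. In the sense made precise in Theorem 1, the smallest achievable norms satisfy

$$W_{adv}\ \ge\ \tilde\Omega(\Gamma)\,W_{std},\qquad \Gamma=\frac{\epsilon\, q^{-1/p}}{\sqrt\lambda}.$$

Our contributions are the following.

1. We prove this inequality for the path norm, for every dataset, every labeling and every width. On balanced sparse data it has a matching converse.
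2. We bound the Rademacher complexity of deep networks under input noise, gaining a factor $\Gamma$ with polynomial dependence on depth. This yields a margin bound and a lower bound on $W_{adv}$ for noisy labels.
3. We show that this lower bound is tight, up to logarithms, for the product of Frobenius norms.

## 2 PRELIMINARIES

### 2.1 NETWORKS AND WEIGHT NORMS

**Hypothesis Class.** Let $\rho(t)=\max\{t,0\}$. A network of depth $1$ is a function $f(x)=\langle w,x\rangle+b$, and its *path norm* is $P(f)=\|w\|_2$. A network of depth $l+1$ is a finite sum

$$f=b+\sum_jc_j\rho(u_j),\qquad P(f)=\sum_j|c_j|P(u_j),$$

where the $u_j$ have depth $l$. Widths and biases are unrestricted. The function $f$ is $P(f)$-Lipschitz. If $f$ is written with weight matrices, then

$$P(f)\le\prod_l\|W_l\|_F\qquad\text{and}\qquad P(f)\le\prod_l\|W_l\|_{1,\infty},$$

where $\|\cdot\|_{1,\infty}$ is the largest $\ell_1$ norm of a row. Lower bounds on $P$ therefore apply to both norms studied by Xiao et al. At depth two, rescaling the neurons makes the first inequality an equality (Neyshabur et al. (2015)). On a bounded set, the identity $f=\rho(f+c)-c$ for large $c$ increases the depth without changing these norms.

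**Standard and Adversarial Weight Norms.** Let $S=\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^q\times\{\pm1\}$. The robust margin of $f$ at sample $i$ is $\inf_{\|\delta\|_p\le\epsilon}y_if(x_i+\delta)$. Define

$$W_{adv}(d,\eta)=\inf\{P(f)/\gamma:\ f\text{ has depth }d\text{ and robust margin}\ge\gamma>0\text{ at all but at most }\eta m\text{ samples}\}.$$

Let $W_{std}(d,\eta)$ be the same quantity for $\epsilon=0$. We write $W^F_{adv}$ and $W^F_{std}$ when $P(f)$ is replaced by $\prod_l\|W_l\|_F$. These are infima over all networks, so lower bounds on them hold for every training algorithm.

**Data Parameters.** Put

$$B=\max_i\|x_i\|_2,\qquad\lambda=\Big\|\frac1m\sum_ix_ix_i^\top\Big\|_{op},\qquad\epsilon_0=\epsilon q^{-1/p},\qquad\Gamma=\frac{\epsilon_0}{\sqrt\lambda},\qquad\Lambda=\log(em).$$

Note that $\lambda\ge B^2/m$. Since biases are free, the data may first be translated, for instance centered. We assume $\epsilon_0\le B$, since otherwise every perturbation set contains the origin. The letters $c,C$ denote positive absolute constants that may change from line to line.

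### 2.2 RADEMACHER COMPLEXITY AND SMOOTHING

The Rademacher complexity of a class is $\mathcal R_S(\mathcal H)=\frac1m\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_i\sigma_ih(x_i,y_i)$, where the $\sigma_i$ are independent uniform signs.

**Proposition 1** (Mohri et al. (2018)). *Let $\mathcal H$ take values in $[0,1]$ and let $S$ be i.i.d. With probability at least $1-\delta$, the mean of every $h\in\mathcal H$ exceeds its empirical mean by at most $2\mathcal R_S(\mathcal H)+3\sqrt{\log(2/\delta)/(2m)}$.*

Let $g\in\mathbb R^q$ have independent coordinates with density $\epsilon_0^{-1}\cos^2(\pi t/(2\epsilon_0))$ on $[-\epsilon_0,\epsilon_0]$. Then $\|g\|_p\le\epsilon$, so $g$ is always a permitted attack. The *smoothed class* is

$$\mathcal G(d,M)=\{x\mapsto\mathbb E_gh(x+g):\ h\text{ has depth }d,\ P(h)\le M,\ |h|\le1\}.$$

## 3 RELATED WORK

**Adversarial Rademacher Complexity.** Yin et al. (2019) and Awasthi et al. (2020) treat linear and two-layer models. Xiao et al. (2024; 2026) treat deep networks. These works bound the generalization gap given the weight norms. They do not determine how large the norms must be.

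**Laws of Robustness.** Bubeck et al. (2021) conjectured that smooth interpolation of noisy data requires overparametrization. Bubeck & Sellke (2021) proved that about $mq$ polynomially bounded parameters are needed for isoperimetric data. Shmalo (2026) removed the weight bound for two-layer piecewise-linear networks. Li et al. (2022) and Kim et al. (2025) bound the size of robust networks on worst-case data. These results count parameters or neurons, for noisy or specially chosen labels. Theorem 1 concerns norms at unlimited width and holds for every labeling.

**Memorization with Small Weights.** Bubeck et al. (2020) approximately memorize nearly orthogonal points with total weight $\tilde{\mathcal O}(\sqrt m)$, and show that this order is necessary. Theorem 4(a) is a variant of their result. Our Lemma 4 uses their idea of adding a data-dependent direction to a random neuron.

**Superposition.** Elhage et al. (2022) and Gorton & Lewis (2025) give experimental evidence that storing many sparse features in shared directions conflicts with robustness. Allen-Zhu & Li (2020) prove that adversarial training removes dense feature mixtures in a two-layer sparse coding model. Our proof gives this intuition a quantitative form at every depth.

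**Techniques.** The key inequality of Lemma 1 is a weighted form of $\|\Delta u^+\|_1\le\|\Delta u\|_1$, a known consequence of Kato's inequality (Brezis & Ponce (2008)). The random rescaling in Lemma 3 is inspired by precision sampling (Andoni et al. (2011)).

## 4 OUR SOLUTION OF THE WEIGHT NORM PROBLEM

**Theorem 1** (Law of Robustness for Weight Norms). *There is an absolute integer $C$ such that the following holds for every dataset $S$, every $\epsilon>0$, $d\ge1$, $\eta\ge0$ and $0<\zeta\le1$. If $W_{adv}(d,\eta)$ is finite, then*

$$W_{adv}(d,\eta)\ \ge\ \frac{\Gamma\sqrt\zeta}{L}\;W_{std}(Cd,\eta+\zeta),\qquad L=\big(2d\log(e+BW_{adv}(d,\eta))\big)^{Cd}.$$

The proof converts a given robust network into a cheaper standard one. We outline it here and give the details in Appendix A.1.

**Step 1: Peeling under Noise.** Feed pure noise $g$ to the network. A layer-by-layer argument, which loses nothing with depth, shows that a neuron with a large gradient is unlikely to be near its threshold.

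**Step 2: Curvature Matrix.** Expand the network around $g$. Its nonlinear part is controlled by a quadratic form $x^\top Qx$. By Step 1, the trace of $Q$ is about $W_{adv}/\epsilon_0$.

**Step 3: Superposition.** On the ellipsoid $x^\top Qx\le R$, only a small total weight of neurons changes state at any one input. Random bundles of neurons can then share weight vectors, whose norms add in squares. We show how to remove the resulting interference to exponential accuracy, at every depth. The new norm is about $\sqrt{R\operatorname{tr}Q}$.

**Step 4: Choice of the Ellipsoid.** Most samples lie in the ellipsoid with $R\approx\lambda\operatorname{tr}Q$. The new norm is thus about $\sqrt\lambda\,W_{adv}/\epsilon_0=W_{adv}/\Gamma$. □

Remark: Xiao et al. explain that layer peeling fails for the adversarial loss because the optimal attack changes when a layer is removed. A random attack is the same for all layers, and it already forces the full factor $\Gamma$.

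For sparse data the inequality can be reversed.

**Corollary 1** (Sparse Data). *Let each $x_i\in\{0,\pm1\}^q$ have between $1$ and $s$ nonzero entries, and let each coordinate be nonzero in at most $2sm/q$ samples. Take $p=\infty$ and $\epsilon=1/4$. For every labeling and $d\ge2$,*

$$\frac{\sqrt{\zeta q}}{6sL}\,W_{std}(Cd,\eta+\zeta)\ \le\ W_{adv}(d,\eta)\ \le\ 8\sqrt q\;W_{std}(d-1,\eta).$$

*Proof.* By Cauchy–Schwarz, $\langle w,x_i\rangle^2\le s\sum_{j\in\operatorname{supp}x_i}w_j^2$. Hence $\lambda\le2s^2/q$, and Theorem 1 gives the first inequality. For the second, apply

$$t\mapsto2\big[\rho(t-\tfrac14)-\rho(t-\tfrac34)-\rho(-t-\tfrac14)+\rho(-t-\tfrac34)\big]\tag{1}$$

to each input coordinate. This removes the perturbation and adds one layer. It multiplies both the path norm and the Frobenius product by at most $8\sqrt q$. □

## 5 MARGIN BOUNDS AND TIGHTNESS

### 5.1 RADEMACHER COMPLEXITY UNDER INPUT NOISE

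The factor $L$ is exponential in the depth. For statistical consequences, a polynomial factor suffices.

**Theorem 2** (Smoothed Bound). *For $\epsilon>0$,*

$$\mathcal R_S(\mathcal G(d,M))\le\frac C{\sqrt m}\Big(\frac B{\epsilon_0}+d^3\Lambda^{5/2}\,\frac{BM}\Gamma\Big).$$

*For $\epsilon=0$, the bound is $C(1+d^3\Lambda^{5/2}BM)/\sqrt m$.*

**Corollary 2** (Margin Bound). *Fix $d$ and $M,\gamma,\epsilon>0$, and let $S$ be i.i.d. Let $\hat\eta_\gamma(f)$ be the fraction of samples with robust margin below $\gamma$. With probability at least $1-\delta$, every depth-$d$ network with $P(f)\le M$ satisfies*

$$\Pr_{x,y,g}[yf(x+g)\le0]\le\hat\eta_\gamma(f)+\frac C{\sqrt m}\Big(\frac B{\epsilon_0}+d^3\Lambda^{5/2}\frac{BM}{\gamma\Gamma}+\sqrt{\log\tfrac2\delta}\Big).$$

### 5.2 MATCHING BOUNDS FOR NOISY LABELS

**Theorem 3** (Lower Bound). *Fix the inputs, $d$, and $\epsilon\ge0$. Let the labels be independent with $\frac1m\sum_i\operatorname{Var}(y_i)\ge\nu>0$, and let $m\ge C/\nu^2$. With probability at least $1-2e^{-c\nu^2m}$,*

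$$W^F_{adv}(d,\nu/8)\ge W_{adv}(d,\nu/8)\ge\frac{c\,\nu^2}{d^3\Lambda^{5/2}}\cdot\frac{\sqrt m}B\max\{1,\Gamma\}.$$

**Theorem 4** (Upper Bounds). *Let $m\ge\max\{q,C\}$, and let the $x_i$ be unit vectors with $|\langle x_i,x_j\rangle|\le1/(8\Lambda)$ for $i\ne j$. Put $U=\Lambda^3\sqrt{\lambda qm}$. The following hold for every labeling.*

*(a) $W^F_{std}(d,0)\le CU$ for $d\ge2$.*

*(b) If all entries lie in $\{0,\pm s^{-1/2}\}$, $p=\infty$ and $\epsilon\le1/(4\sqrt s)$, then $W^F_{adv}(d,0)\le C\sqrt q\,U$ for $d\ge3$.*

*(c) Suppose the coordinates are partitioned into blocks of size at most $k$, and each $x_i$ is supported in one block. If $2\le p\le\infty$ and $0<\epsilon\le c/(\sqrt k\Lambda^{3/2})$, then $W^F_{adv}(d,0)\le CU(1+\Lambda\epsilon q^{1/2-1/p})$ for $d\ge2$.*

### 5.3 COMPARISON OF THE BOUNDS

**Frobenius Norms at Equal Depth.** Draw $m\ge q$ independent inputs, each with $s=\lceil C\Lambda^3\rceil\le q$ independent uniform entries $\pm s^{-1/2}$ on a uniformly random support. By the Hoeffding and matrix Chernoff inequalities, with high probability Theorem 4 applies and $\lambda\le C\Lambda/q$. Take constant label noise, any fixed $d\ge3$, $p=\infty$ and $\epsilon=1/(4\sqrt s)$. Theorems 3 and 4 give

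$$W^F_{std}(d,0)=\tilde\Theta(\sqrt m),\qquad W^F_{adv}(d,0)=\tilde\Theta(\sqrt{mq}).$$

The squared norm therefore obeys the same $mq$ law that Bubeck and Sellke found for the number of parameters.

**Dependence on the Attack.** Let the support instead be a uniformly random block of a partition into blocks of size $s$. Throughout the range of Theorem 4(c),

$$W^F_{adv}(d,0)=\tilde\Theta\big(\sqrt m\,(1+\epsilon q^{1/2-1/p})\big).$$

Together with Theorem 3 at $\epsilon=0$, this shows that the factor $\Gamma$ in Theorem 1 is optimal up to logarithms. The quantity $q^{1/2-1/p}$ also appears in the algorithm-independent constant of Xiao et al. Here it is forced into the weight norms as well.

**Effect on Generalization.** A larger norm need not mean worse generalization. For randomly perturbed test inputs, Corollary 2 charges a robustly fitted network for $W_{adv}/\Gamma$ rather than $W_{adv}$. The growth that robustness forces is cancelled. This is not a bound on the robust test error.

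## 6 CONCLUSION

When $\Gamma$ is large, adversarial training yields larger weight norms because no robust network of comparable norm exists. This confirms the capacity explanation proposed by Xiao et al. in that regime, which includes one-hot and other balanced sparse inputs. Raw images have directions of large variance and hence small $\Gamma$, so our results do not account for their CIFAR measurements.

## A PROOF OF THE THEOREMS

By rescaling, we take $B=1$, so $\epsilon_0\le1$. Neurons of path norm zero are constant and are absorbed into biases. Gradients are computed by backpropagation with $\rho'(0)=0$, and they agree with the true gradients almost everywhere.

For a network $u$ and a base point $g$, define the *remainder*

$$r_u(x)=u(g+x)-u(g)-\langle\nabla u(g),x\rangle.$$

It vanishes at depth one. For $u=b+\sum_jc_j\rho(u_j)$, put $b_j=u_j(g)$ and $a_j=\nabla u_j(g)$. Then

$$r_u=\sum_jc_j\Psi(b_j,\langle a_j,x\rangle,r_{u_j}),\qquad\Psi(b,t,r)=\mathbf 1_{b>0}\,r+\rho\big(\varsigma_b(t+r)-|b|\big),\tag{2}$$

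where $\varsigma_b=-1$ if $b>0$ and $\varsigma_b=1$ otherwise. Equivalently, $\Psi=\max\{r,-b-t\}$ for $b>0$ and $\Psi=\rho(r+b+t)$ for $b\le0$. In either case $\Psi$ is $1$-Lipschitz in $r$ and in $b+t$.

The score of $g$, that is, the gradient of its log-density, has mean zero and covariance $(\pi/\epsilon_0)^2I$. The density vanishes on the boundary of its support. Integration by parts and Cauchy–Schwarz give, for bounded Lipschitz $\phi$,

$$\|\mathbb E\nabla\phi(g)\|_2\le\pi\|\phi\|_\infty/\epsilon_0.\tag{3}$$

Thus, for a network $h$ with $|h|\le1$, the smoothed function $H(x)=\mathbb Eh(x+g)$ satisfies

$$H(x)=H(0)+\langle w,x\rangle+\mathbb E_gr_h(x),\qquad\|w\|_2\le\pi/\epsilon_0.\tag{4}$$

### A.1 PROOF OF THEOREM 1

**Step 1: Peeling under Noise.**

**Lemma 1.** *For every network $u$ with $P(u)>0$ and every $0<\tau\le1/2$,*

$$\mathbb E\,\frac{\|\nabla u(g)\|_2^2}{|u(g)|+\tau P(u)}\le\frac{CP(u)\log(1/\tau)}{\epsilon_0}.$$

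*Proof.* Let $\Delta(u)=\sup_\phi\mathbb E\langle\nabla u(g),\nabla\phi(g)\rangle$, over all Lipschitz $\phi:\mathbb R^q\to[0,1]$. This is a seminorm, because $1-\phi$ is admissible whenever $\phi$ is. For affine $u$, applying (3) to $\phi-\frac12$ gives $\Delta(u)\le\pi P(u)/(2\epsilon_0)$.

Next let $\chi_\delta(t)=\min\{1,\rho(t)/\delta\}$. The function $\phi\chi_\delta(u)$ is admissible, so

$$\mathbb E\chi_\delta(u)\langle\nabla u,\nabla\phi\rangle=\mathbb E\langle\nabla u,\nabla(\phi\chi_\delta(u))\rangle-\mathbb E\,\phi\chi_\delta'(u)\|\nabla u\|_2^2\le\Delta(u).$$

Letting $\delta\to0$ gives $\Delta(\rho(u))\le\Delta(u)$. By induction, $\Delta(u)\le\pi P(u)/(2\epsilon_0)$ at every depth.

For bounded integrable $k\ge0$, take $\phi=\int_{-\infty}^uk\big/\int k$. This gives $\mathbb E\,k(u)\|\nabla u\|_2^2\le\Delta(u)\int k$. Choose $k(t)=\mathbf 1_{|t|\le P(u)}/(|t|+\tau P(u))$, whose integral is $2\log(1+1/\tau)$. The remaining event $|u(g)|>P(u)$ contributes at most $P(u)$. □

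**Step 2: Curvature Matrix.** Fix a large integer $n$. We define *pairs* $(r,Q)$, each consisting of a function and a positive semidefinite matrix. The only pair of level $0$ is $(0,0)$. A pair of level $l+1$ has the form

$$r=r_0+\sum_{j\ge1}c_j\rho(\langle a_j,x\rangle+r_j-1),\qquad Q=Q_0+\sum_{j\ge1}|c_j|A_j,\qquad A_j=Q_j+a_ja_j^\top,\tag{5}$$

where the sums are finite, all $(r_j,Q_j)$ have level $l$, and $\operatorname{tr}A_j\le2^n$. By induction, if $(r^k,Q^k)$ are finitely many pairs of one level, then so is $(\sum_k\beta_kr^k,\sum_k|\beta_k|Q^k)$ for any real $\beta_k$.

**Lemma 2.** *Let $h$ have depth $l$ and $P(h)\le M$, and let $n\ge2l+4$. There is a pair $(r,Q)$ of level $l-1$ with*

$$\operatorname{tr}Q\le C2^lnM/\epsilon_0,\qquad|r(x_i)-\mathbb E_gr_h(x_i)|\le l2^{-n/4}M\quad\text{for all }i.$$

*Proof.* Fix $g$. Put $\tau=2^{-n/4}$ and $\beta_j=|b_j|+\tau P(u_j)$. Starting from $(0,0)$ at depth one, modify (2) by raising each threshold to $\beta_j$:

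$$\tilde r_u=\sum_jc_j\Big[\mathbf 1_{b_j>0}\tilde r_{u_j}+\rho\big(\varsigma_{b_j}(\langle a_j,x\rangle+\tilde r_{u_j})-\beta_j\big)\Big],$$

$$Q_u=\sum_j|c_j|\Big[(1+\mathbf 1_{b_j>0})Q_{u_j}+\frac{a_ja_j^\top}{\beta_j}\Big].$$

The first bracket is $1$-Lipschitz in $\tilde r_{u_j}$ and in $\beta_j$. For $u$ of depth $k$, induction therefore gives $|\tilde r_u-r_u|\le(k-1)\tau P(u)$. It also gives $\operatorname{tr}Q_u\le(2^{k-1}-1)P(u)/\tau$.

Factoring $\beta_j$ out of each ReLU puts $(\tilde r_u,Q_u)$ in the form (5), with $A_j=Q_{u_j}/\beta_j+a_ja_j^\top/\beta_j^2$. We have $\operatorname{tr}A_j\le2^l/\tau^2\le2^n$, so this is a pair of level $k-1$. Lemma 1 and induction give $\mathbb E\operatorname{tr}Q_h\le C2^lnM/\epsilon_0$.

Finally, the mean of the bounded random vector $((\tilde r_h(x_i))_i,\operatorname{tr}Q_h)\in\mathbb R^{m+1}$ is a finite convex combination of its values. The same combination of pairs proves the lemma. □

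**Step 3: Superposition.** For a function $F$ on a finite set $D$, define

$$\|F\|_{D,k}=\inf\Big\{P(u)+2^n\max_D|F-u|:\ u\text{ has depth }k\Big\}.$$

This is a seminorm on $\mathbb R^D$, so Jensen's inequality applies to it. It does not increase when $k$ grows or $D$ shrinks, and it is at most $2^n\max_D|F|$. We use the following rules, omitting $D$ when it is fixed.

* **(R1)** If $F$ takes values in a bounded interval $I$, then $\|\phi(F)\|_{k+1}\le V\|F\|_k$, where $V=2\sup_I|\phi'|+\mathrm{TV}_I(\phi')$. Indeed, $\phi$ extended by constants is $V$-Lipschitz. It equals a constant plus $\int\rho(\cdot-b)\,d\mu(b)$, for a signed measure $\mu$ of total mass at most $V$.
* **(R2)** If $|F|,|G|\le R$, then $\|FG\|_{k+1}\le CR(\|F\|_k+\|G\|_k)$. This follows from (R1) and $4FG=(F+G)^2-(F-G)^2$.
* **(R3)** For at most $n$ functions with $|F_i|\le1-1/n$, we have $\|\prod_iF_i\|_{k+2}\le n^C\sum_i\|F_i\|_k$. Apply (R1) twice to the identity $\prod_iF_i=\mathbb E_\sigma\cos(\sum_i\sigma_i\arccos F_i)$.
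* **(R4)** For $A\succeq0$, we have $\|\min\{x^\top Ax,R\}\|_3\le C\sqrt{R\operatorname{tr}A}$. Use (R1) and $\sqrt{x^\top Ax}=\sqrt{\pi/2}\,\mathbb E|\langle\omega,x\rangle|$ with $\omega\sim N(0,A)$.
* **(R5)** A function $F$ on $D'\subset D$ has an extension to $D$ of seminorm at most $\|F\|_{D',k}+1$. Extend it by the values of a nearly optimal network.

**Lemma 3** (Superposition). *There is an absolute integer $C_0$ such that the following holds for $n\ge C_0$. Let $(r,Q)$ have level $l$, and let $D$ be a finite subset of the unit ball on which $x^\top Qx\le1$. Then*

$$\|r\|_{D,\,1+C_0l}\le n^{C_0l}\big(1+\sqrt{\operatorname{tr}Q}\big).$$

*Proof.* Level $0$ is trivial. Assume the claim at level $l$ and consider (5). The rules will be composed a bounded number of times, so the depth grows by an absolute constant and we omit it from the notation. The constants $C$ below do not depend on $C_0$.

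The induction hypothesis handles $r_0$. After splitting the sum by the sign of $c_j$, it remains to treat

$$F=\sum_jc_j\rho(v_j-1),\qquad v_j=\langle a_j,x\rangle+r_j,\qquad c_j>0.$$

Put $e_j=x^\top A_jx$. On $D$ we have $\sum_jc_je_j\le1$ and $e_j\le2^n$. Every pair satisfies $|r|\le x^\top Qx$, by induction from $\rho(t+r-1)\le t^2+|r|$. Hence

$$|v_j|\le\sqrt{e_j}+e_j,\qquad\text{and so}\qquad v_j>1\ \Longrightarrow\ e_j>1/4.\tag{6}$$

*(i) A random bundle.* Let $\theta=1/(2n^2)$. Let $\Pi$ be a Poisson process of items $\alpha=(j,s)$, with $s\in[2^{-n-1},4]$ and intensity $\theta c_js^{-2}ds$. It is almost surely finite. We write $s_\alpha$ for the scale of an item, and $v_\alpha,e_\alpha,\dots$ for the objects with its index $j$. Define

$$z_\alpha=s_\alpha e_\alpha,\qquad A_\Pi=\sum_\alpha s_\alpha A_\alpha,\qquad T=\sum_\alpha z_\alpha=x^\top A_\Pi x.$$

Since $\int ds/s\le n$, we have $\mathbb ET\le1/(2n)$ on $D$ and $\mathbb E\operatorname{tr}A_\Pi\le\operatorname{tr}Q$.

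Let $\chi$ equal $1$ below $1-2/n$ and $0$ above $1-1/n$, and be linear in between. Set

$$G=\sum_\alpha z_\alpha^ns_\alpha(v_\alpha-1),\qquad\Phi=\chi(T)\rho(G).$$

*(ii) The mean of $\Phi$ recovers $F$.* Fix $x\in D$. If $T<1$, then (6) gives $s_\alpha|v_\alpha-1|\le7$, so $|G|\le7$. In that case at most one item has $z_\alpha>1/2$, and the others contribute at most $14\cdot2^{-n}$ to $|G|$. Therefore, in all cases,

$$\Phi=\chi(T)\sum_\alpha\mathbf 1_{z_\alpha>1/2}\,z_\alpha^ns_\alpha\rho(v_\alpha-1)+\mathcal O(2^{-n}).$$

The Mecke equation (Last & Penrose (2017), Theorem 4.1) states that $\mathbb E\sum_{\alpha\in\Pi}\psi(\alpha,\Pi)=\int\mathbb E\psi(\alpha,\Pi\cup\{\alpha\})\,d\mu(\alpha)$ for $\psi\ge0$, where $\mu$ is the intensity. It gives

$$\mathbb E\Phi=\theta\sum_jc_j\rho(v_j-1)\int_{2^{-n-1}}^4\mathbf 1_{se_j>1/2}\,(se_j)^n\,\mathbb E\chi(se_j+T)\,\frac{ds}s+\mathcal O(2^{-n}).$$

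Every nonzero term has $1/4<e_j\le2^n$ by (6), so $z=se_j$ covers all of $[1/2,1]$. The integral is thus the same for all such $j$, and equals

$$N=\mathbb E\phi(T),\qquad\phi(t)=\int_{1/2}^1z^{n-1}\chi(z+t)\,dz.$$

By Markov's inequality, $T\le1/n$ with probability at least $1/2$. Hence $1\ge N\ge\frac12\int_{1/2}^{1-3/n}z^{n-1}dz\ge c/n$, and

$$F=\frac{\mathbb E\Phi}{\theta N}+\mathcal O(n^32^{-n})\quad\text{on }D.\tag{7}$$

*(iii) Each bundle is cheap.* Fix $\Pi$ and work on $D'=\{x\in D:T\le1-1/n\}$. Let $\xi^1,\dots,\xi^n$ be independent uniform sign vectors indexed by the items. Define

$$Y_k=\sum_\alpha\xi^k_\alpha z_\alpha,\qquad Z=\sum_\alpha\xi_\alpha^1\cdots\xi_\alpha^n\,s_\alpha v_\alpha,\qquad Z'=\sum_\alpha\xi_\alpha^1\cdots\xi_\alpha^{n-1}s_\alpha z_\alpha.$$

When the products below are expanded, only terms with all indices equal have nonzero mean. Thus

$$G=\mathbb E_\xi[ZY_1\cdots Y_n]-\mathbb E_\xi[Z'Y_1\cdots Y_{n-1}].\tag{8}$$

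On $D'$ we have $|Y_k|\le1-1/n$ and $|Z'|\le4$. Each of these functions is a difference of two quadratic forms whose matrices lie between $0$ and $4A_\Pi$. By (R4), their seminorms are at most $C\sqrt{\operatorname{tr}A_\Pi}$.

The signs in $Z$ are independent and uniform. Its linear part therefore has expected path norm at most $(\sum_\alpha s_\alpha^2\|a_\alpha\|_2^2)^{1/2}\le2\sqrt{\operatorname{tr}A_\Pi}$. Its other part, $\sum_\alpha\pm s_\alpha r_\alpha$, forms a pair of level $l$ with the matrix $\sum_\alpha s_\alpha Q_\alpha\preceq A_\Pi$. The induction hypothesis applies to it on $D'$.

Moreover, $\sum_\alpha(s_\alpha v_\alpha)^2\le\sum_\alpha(2\sqrt{z_\alpha}+z_\alpha)^2\le9$. By Hoeffding's inequality, clipping $Z$ to $[-n,n]$ changes (8) by at most $2^{-n}$. Rules (R1)–(R3) and Jensen's inequality now give

$$\|G\|_{D'}\le n^{C+C_0l}\big(1+\sqrt{\operatorname{tr}A_\Pi}\big).\tag{9}$$

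*(iv) Assembly.* The functions $\chi(T)$ and $\phi(T)$ depend only on $\min\{T,1\}$. By (R4) and (R1), their seminorms on all of $D$ are at most $Cn\sqrt{\operatorname{tr}A_\Pi}$.

Extend $G|_{D'}$ to a function $\bar G$ on $D$ by (R5). Since $\chi(T)$ vanishes off $D'$, we have $\Phi=\chi(T)\min\{\rho(\bar G),7\}$ on $D$. By (R1) and (R2), $\|\Phi\|_D$ also satisfies a bound of the form (9).

Averaging over $\Pi$ shows that $\|\mathbb E\Phi\|_D$ and $\|N\|_D$ are at most $n^{C+C_0l}(1+\sqrt{\operatorname{tr}Q})$. Apply (R1) to $1/N$ on $[c/n,1]$, and then (R2) to (7). The error term in (7) has seminorm $\mathcal O(n^3)$. We obtain $\|F\|_D\le n^{C+C_0l}(1+\sqrt{\operatorname{tr}Q})$. Taking $C_0$ large closes the induction. □

**Step 4: Choice of the Ellipsoid.** If $\Gamma\sqrt\zeta<20$, the theorem follows from $W_{std}(Cd,\eta+\zeta)\le W_{adv}(d,\eta)$. Assume $\Gamma\sqrt\zeta\ge20$, which implies $\lambda\le\zeta/400$.

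Let $f$ have depth $d$ and robust margin at least $1$ on a set $I$ of at least $(1-\eta)m$ samples. We may assume $P(f)>0$. The clipped network

$$h=\rho(f+1)-\rho(f-1)-1$$

has depth $d+1$, path norm $M=2P(f)$, and $|h|\le1$. Its smoothing satisfies $H(x_i)=y_i$ for $i\in I$.

Take $(r,Q)$ from Lemma 2, and let $\Theta=C2^{d+1}nM/\epsilon_0$ be its trace bound. Put $R=2\lambda\Theta/\zeta$. The sample mean of $x_i^\top Qx_i$ is at most $\lambda\Theta$, so at most $\zeta m/2$ samples have $x_i^\top Qx_i>R$. For $w$ in (4), the sample mean of $\langle w,x_i\rangle^2$ is at most $\pi^2/\Gamma^2$. Hence at most $16\pi^2m/\Gamma^2\le\zeta m/2$ samples have $|\langle w,x_i\rangle|>1/4$. Remove both groups from $I$, and let $D$ be the set of remaining inputs.

Lemma 3, applied to $(r/R,Q/R)$, gives

$$\|r\|_{D,1+C_0d}\le n^{C_0d}(R+\sqrt{R\Theta})\le2n^{C_0d}\,\Theta\sqrt{2\lambda/\zeta}.$$

So there are an absolute constant $C_1$ and a network $u$ of depth $1+C_0d$ with

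$$P(u)+2^n\max_D|r-u|\le n^{C_1d}M/(\Gamma\sqrt\zeta).$$

Choose $n=\lceil C_2d^2\log(e+M)\rceil$ with $C_2$ large. Then both $2^{-n}n^{C_1d}M$ and the error in Lemma 2 are at most $1/8$. By (4), the network $H(0)+u$ is within $1/2$ of $y_i$ at every remaining sample, so it has margin at least $1/2$ there. Consequently

$$W_{std}(1+C_0d,\eta+\zeta)\le4n^{C_1d}P(f)/(\Gamma\sqrt\zeta).$$

Letting $P(f)$ decrease to $W_{adv}(d,\eta)$ proves Theorem 1. □

### A.2 PROOF OF THEOREM 2 AND COROLLARY 2

Identify functions with their vectors of values on the sample. Let $X$ be the matrix with rows $x_i^\top$, and put $K=\|X\|_{op}=\sqrt{m\lambda}\ge1$. For $b\in\mathbb R$, $a\in\mathbb R^q$ and $r\in\mathbb R^m$, call $i$ *active* if $|\langle a,x_i\rangle|+|r_i|>|b|$. Let $k(b,a,r)$ be the number of active indices. By (2), the vector $\Psi=\Psi(b,Xa,r)$ satisfies

$$|\Psi_i|\le|r_i|+\rho(|\langle a,x_i\rangle|-|b|),\qquad\Psi_i=\mathbf 1_{b>0}\,r_i\ \text{ for inactive }i.\tag{10}$$

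Define $\kappa_u=0$ at depth one. At higher depth, put

$$\kappa_u=\sum_j|c_j|\Big(\kappa_{u_j}+\|a_j\|_2\sqrt{k(b_j,a_j,r_{u_j})}\Big).$$

**Step 1: Few Indices Are Active.** Consider a neuron $u$ of depth at most $d$. Write $b=u(g)$, $a=\nabla u(g)$, $r=r_u$, $P=P(u)$ and $\beta=|b|+P/(2m)$. Lemma 1 gives $J:=\mathbb E[\|a\|_2^2/\beta]\le C\Lambda P/\epsilon_0$.

Since $\rho(|t|-|b|)\le P/(2m)+t^2/\beta$, inequality (10) yields $\|\Psi\|_1\le\|r\|_1+P+K^2\|a\|_2^2/\beta$. By induction on depth,

$$\mathbb E\|r\|_1\le CdK^2\Lambda P/\epsilon_0.$$

Summing the defining inequality over the active indices gives $k\beta\le\sqrt kK\|a\|_2+\|r\|_1+P$. Therefore $\sqrt k\le K\|a\|_2/\beta+\sqrt{(\|r\|_1+P)/\beta}$. By Cauchy–Schwarz,

$$\mathbb E\big[\|a\|_2\sqrt k\big]\le KJ+\sqrt{J(\mathbb E\|r\|_1+P)}\le C\sqrt d\,K\Lambda P/\epsilon_0.$$

Summing over layers, every depth-$d$ network with $P(h)\le M$ satisfies

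$$\mathbb E\kappa_h\le Cd^{3/2}K\Lambda M/\epsilon_0.\tag{11}$$

**Step 2: A Fixed Convex Set.** Let $V_1=\{0\}$. Let $V_{l+1}$ be the closed convex hull of all vectors $\pm\Psi(b,Xa,r)$ such that, for some $\kappa\ge0$,

$$r\in\kappa V_l,\qquad\kappa+\|a\|_2\sqrt{k(b,a,r)}\le1.\tag{12}$$

By (10), $\|\Psi\|_2\le\|r\|_2+\|a\|_2\sqrt k$, so every $V_l$ lies in the unit ball. Positive homogeneity of $\Psi$ and induction show that $r_u\in\kappa_uV_l$ when $u$ has depth $l$. By convexity, $\mathbb Er_h\in(\mathbb E\kappa_h)V_d$.

**Step 3: Gaussian Width.** Let $\mathrm w(V)=\mathbb E\sup_{v\in V}\langle\omega,v\rangle$ with $\omega\sim N(0,I_m)$. Divide the triples in (12) into classes according to $k$ and $\mathbf 1_{b>0}$. If $k=0$, then $\Psi\in V_l$.

Fix a class with $k\ge1$. By the triangle inequality on the active indices, $|b|\sqrt k\le\|a\|_2\sqrt k+\|r\|_2\le1$. Hence $z=\sqrt k(b\mathbf 1+Xa)$ belongs to

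$$\mathcal A=\{b'\mathbf 1+Xa':|b'|\le1,\ \|a'\|_2\le1\}\subset[-2,2]^m.$$

Two triples in the class have at most $2k$ active indices between them. By (10) and the Lipschitz property of $\Psi$,

$$\|\Psi-\Psi'\|_2\le\|r-r'\|_2+\sqrt2\,\|z-z'\|_\infty.\tag{13}$$

For $\delta\le1$, the set $\mathcal A$ has an $\ell_\infty$ cover at scale $\delta$ of log-cardinality at most $C\delta^{-2}\log(em/\delta)$ (Zhang (2002), Theorem 4). A grid gives the alternative bound $m\log(5/\delta)$. Let $\pi_j(z)$ be a nearest point in a smallest cover at scale $2^{-j}$. With independent standard Gaussians $\omega_{j,\pi}$, put

$$Y_z=\sum_{j\ge0}2^{-j}\omega_{j,\pi_j(z)}.$$

Using the first covering bound for $2^j\le m$ and the second otherwise gives $\mathbb E\sup_zY_z\le C\Lambda^{3/2}$. If $2^{1-j}<\|z-z'\|_\infty\le2^{2-j}$, then $\pi_j(z)\ne\pi_j(z')$. It follows that $\mathbb E(Y_z-Y_{z'})^2\ge\|z-z'\|_\infty^2/8$. Squaring (13) now gives

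$$\|\Psi-\Psi'\|_2^2\le(1+1/d)\|r-r'\|_2^2+16(1+d)\,\mathbb E(Y_z-Y_{z'})^2.$$

The Sudakov–Fernique inequality states that a centered Gaussian process with smaller mean-square increments has a smaller expected supremum (Vershynin (2018), Theorem 7.2.11). Thus the class has width at most $\sqrt{1+1/d}\,\mathrm w(V_l)+C\sqrt d\Lambda^{3/2}$.

Counting signs, there are at most $4(m+1)$ classes, all inside the unit ball. By Gaussian concentration, taking their union adds at most $C\sqrt\Lambda$ to the width. The convex hull adds nothing. Iterating over layers gives $\mathrm w(V_d)\le Cd^{3/2}\Lambda^{3/2}$.

**Step 4: Conclusion.** Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. From (4) and (11),

$$m\,\mathcal R_S(\mathcal G(d,M))\le\sqrt m+\frac{\pi\sqrt m}{\epsilon_0}+\frac{Cd^3\Lambda^{5/2}KM}{\epsilon_0}.$$

Since $K/\epsilon_0=\sqrt m/\Gamma$, this is the claimed bound. For $\epsilon=0$, take $g=0$ and use $\|\nabla h(0)\|_2\le M$ and $\kappa_h\le d\sqrt mM$ instead. □

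*Proof of Corollary 2.* Let $\phi_\gamma(t)=\rho(1-t/\gamma)-\rho(-t/\gamma)$, and apply Proposition 1 to the loss $\mathbb E_g\phi_\gamma(yf(x+g))$. This loss dominates $\Pr_g[yf(x+g)\le0]$ and vanishes at samples with robust margin at least $\gamma$. For each fixed $y$ it belongs to $\mathcal G(d+1,2M/\gamma)$.

Split the Rademacher sum by label. By Jensen's inequality, the expected supremum over a subsample is at most that over the full sample. The loss class therefore has complexity at most $2\mathcal R_S(\mathcal G(d+1,2M/\gamma))$. □

### A.3 PROOF OF THEOREM 3

Let $Z_i=y_i-\mathbb Ey_i$, so that $\mathbb EZ_iy_i=\operatorname{Var}(y_i)$. Suppose that $\mathcal G=\mathcal G(d+1,M)$ has $\mathcal R_S(\mathcal G)\le\nu/16$. By symmetrization, $\mathbb E\sup_{H\in\mathcal G}\sum_iZ_iH(x_i)\le\nu m/8$. By the inequalities of Hoeffding and McDiarmid, with probability at least $1-2e^{-c\nu^2m}$,

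$$\sum_iZ_iy_i\ge\frac{7\nu m}8,\qquad\sup_{H\in\mathcal G}\sum_iZ_iH(x_i)\le\frac{\nu m}4.$$

If $W_{adv}(d,\nu/8)<M/2$, then clipping and smoothing produce $H\in\mathcal G$ with $H(x_i)=y_i$ at all but $\nu m/8$ samples. Each exception changes the sum by at most $4$. So $\sum_iZ_iH(x_i)\ge3\nu m/8$, a contradiction.

It remains to choose $M$. Since $\lambda\ge1/m$, we have $1/(\epsilon_0\sqrt m)\le1/\Gamma$. If $\Gamma\ge C/\nu$, Theorem 2 allows $M=c\nu\Gamma\sqrt m/(d^3\Lambda^{5/2})$. Otherwise, run the argument with $\epsilon=0$ and use $W_{adv}\ge W_{std}$. This allows $M=c\nu\sqrt m/(d^3\Lambda^{5/2})$, which suffices because $\max\{1,\Gamma\}\le C/\nu$. □

### A.4 PROOF OF THEOREM 4

Again put $K=\sqrt{m\lambda}\le\sqrt m$.

**Lemma 4.** *Under the hypotheses of Theorem 4, let the points $x_i$, $i\in I$, lie in a coordinate subspace of dimension $q'$. There is a depth-two network $F$ on that subspace, with $P(F)\le C\Lambda^3K\sqrt{q'}$, such that for all $\|\delta\|_2\le1/(200\Lambda)$,*

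$$y_iF(x_i+\delta)\ge3/4\quad(i\in I),\qquad|F(\delta)|\le m^{-2}.$$

*Proof.* Let $n=\lceil\Lambda\rceil$, $a=10n$ and $\omega\sim N(0,a^2I_{q'})$. Define the linear forms

$$t(x)=\langle\omega,x\rangle,\qquad z(x)=\sum_{l\in I}y_l\langle x_l,x\rangle e^{-\mathrm i\langle\omega,x_l\rangle}.$$

Then

$$F_0(x):=\mathbb E[e^{\mathrm it}z]=\sum_{l\in I}y_l\langle x_l,x\rangle e^{-a^2\|x-x_l\|_2^2/2}.$$

At $x=x_i+\delta$, term $i$ has margin at least $0.9$. All other terms, and all terms at $x=\delta$, have $\|x-x_l\|_2\ge0.9$ and total at most $m^{-3}$. It suffices to approximate $F_0$ within $2m^{-3}$ on the ball $\|x\|_2\le2$.

Fix such an $x$. The coefficient vector $c=(y_l\langle x_l,x\rangle)_l$ has $\|c\|_2\le2K$. Expand $\mathbb E|z|^{2n}$ over two $n$-tuples of indices. Terms whose tuples are permutations of each other total at most $n!\|c\|_2^{2n}$.

Every other term involves a nonzero integer combination of at most $2n$ inputs. By Gershgorin's theorem, this combination has squared norm at least $1/2$. Such terms total at most $\|c\|_1^{2n}e^{-a^2/4}\le\|c\|_2^{2n}$. Hence

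$$\mathbb E|z(x)|^{2n}\le2(4nK^2)^n.\tag{14}$$

Take $Z=CK\sqrt n$ and $T=Ca\sqrt n$. The event $\mathcal E=\{|z|>Z\text{ or }|t|>T\}$ then has probability at most $m^{-10}$.

Fix a smooth odd $2\pi$-periodic function $\vartheta(u)=\sum_{k\ge1}\vartheta_k\sin ku$ that equals $u$ on $[-1,1]$. It has $\sum_kk^2|\vartheta_k|<\infty$. Outside $\mathcal E$,

$$\operatorname{Re}(e^{\mathrm it}z)=Z\big[\cos t\;\vartheta(\operatorname{Re}z/Z)-\sin t\;\vartheta(\operatorname{Im}z/Z)\big].$$

The right side is a sum of sinusoids, with coefficients $\pm Z\vartheta_k/2$, of the linear forms $t\pm k\operatorname{Re}z/Z$ and $t\pm k\operatorname{Im}z/Z$. Clip each form to $[-T-k,T+k]$, and call the resulting function $F_\omega$. It is bounded by $CZ$ and equals $\operatorname{Re}(e^{\mathrm it}z)$ outside $\mathcal E$. By (14) and Cauchy–Schwarz, $|\mathbb EF_\omega-F_0|\le m^{-3}$.

By the integral representation in (R1), $F_\omega$ is a uniform limit, on the ball, of depth-two networks of path norm at most

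$$CZ\sum_k|\vartheta_k|(T+k)\big(\|\omega\|_2+k\|\nabla z\|_2/Z\big)\le CT\big(Z\|\omega\|_2+\|\nabla z\|_2\big).$$

We have $\mathbb E\|\omega\|_2\le a\sqrt{q'}$. Applying (14) to the coordinate vectors gives $\mathbb E\|\nabla z\|_2\le CK\sqrt{nq'}$. The expected path norm is therefore at most $Cn^3K\sqrt{q'}$. By the law of large numbers for continuous functions on the ball, a finite average gives $F$. □

*Parts (a) and (b).* Part (a) is Lemma 4 applied to the whole sample. Part (b) follows by prepending the rounding layer (1), rescaled to the entry size $s^{-1/2}$.

*Part (c).* Put $\beta=(200\Lambda)^{-2}/12$ and $N=\lceil\epsilon^2q^{1-2/p}/\beta\rceil$. The bound on $\epsilon$ ensures $k\epsilon^2\le\beta/\Lambda$, and hence $N\le2m$. Assign the blocks independently and uniformly to $N$ groups. For each group $G$, apply Lemma 4 to its coordinates and to the samples supported there, obtaining $F_G$. Let $f(x)$ be the average of $\sum_GF_G(x_G)$ over all assignments. By Cauchy–Schwarz,

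$$P(f)\le C\Lambda^3K\sqrt{Nq}\le CU(1+\Lambda\epsilon q^{1/2-1/p}).$$

Fix $i$ and $\delta$ with $\|\delta\|_p\le\epsilon$. Then $\|\delta\|_2^2\le\epsilon^2q^{1-2/p}$. Each $\|\delta_G\|_2^2$ is thus a sum of independent variables in $[0,\beta/\Lambda]$ with total mean at most $\beta$. By Chernoff's bound, it exceeds $12\beta$ with probability at most $e^{-10\Lambda}$.

If no group exceeds $12\beta$, Lemma 4 gives margin at least $3/4-Nm^{-2}$ at $x_i+\delta$. The remaining assignments have probability at most $2m^{-9}$. On them, the Lipschitz bound gives $|\sum_GF_G|\le C\Lambda^3m^2$. Hence $y_if(x_i+\delta)\ge1/2$. Since $f$ has depth two, its Frobenius product equals $P(f)$ after rescaling. □

## B OPEN PROBLEM

**Can Theorem 1 keep the depth and the norm?** The network we construct is deeper by a constant factor and is controlled only in path norm. Our comparison of Frobenius products at equal depth requires noisy labels. We do not know whether it holds for every labeling, or whether $L$ can be made polynomial in $d$.

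**What happens when $\Gamma$ is small?** Our lower bounds use only random attacks and give no gain when $\Gamma\le1$. It remains open whether the larger norms measured on natural images are forced by the data or caused by the training algorithm.
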